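# How Much Damage Can Indiscriminate Poisoning Do to a Linear Learner? Exact Answers for Gaussian Mixtures in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the largest risk that an adversary can force on a hinge-loss linear learner by injecting an $\epsilon$ fraction of training points from a bounded set. Suya, Zhang, Tian and Evans computed this risk for one-dimensional Gaussian mixtures with the weight restricted to $\pm1$, and left real weights open. We solve that problem for every regularization strength and every $\epsilon\le1/4$. We then treat isotropic Gaussian mixtures in every dimension, with poison confined to a centered ball. We find the exact budget at which the risk reaches $1/2$. Below that budget, we prove that copies of a single labeled point form a globally optimal attack, and we give its exact risk. The extreme two-point attacks that are optimal for restricted weights can be suboptimal by an unbounded factor. For unregularized learners in dimension at least two, we also obtain a sharp low-noise formula for arbitrary covariances and symmetric convex constraint sets, and bounds for log-concave classes that match asymptotically within a factor $e$.

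## 1 Introduction

In an indiscriminate poisoning attack, an adversary adds a few points to a training set in order to raise the test error of the trained model [2, 7, 13]. When a known attack fails, the task may be robust or the attack may be weak. Telling these cases apart requires the value of the *optimal* attack, which is a nonconvex bilevel problem even for linear learners.

Suya et al. [14] solved one case. Their main theorem (Theorem 5.3) concerns two univariate Gaussians of equal weight and variance, the unregularized hinge loss, and classifiers $\mathrm{sgn}(wx+b)$ with $w\in\{-1,1\}$. It shows that an optimal attack is supported on the two ends of the permitted interval. In that model the attacker can shift or reverse the classifier. Against an ordinary support vector machine (SVM), the attacker can also rescale and rotate the weight vector. Suya et al. leave $w\in\mathbb R$ open, and in higher dimensions they prove only an upper bound.

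**Contributions.** We lift the restrictions on the weight, the regularizer and the dimension.

- In one dimension, we determine the optimal risk and an optimal attack for $w\in\mathbb R$, any $\ell_2$ penalty, and any interval containing the midpoint of the class means (Theorem 4.1).
- In every higher dimension, we determine the optimal risk whenever it is below $1/2$, and prove that a single poison location attains it. We also locate exactly where this regime ends (Theorem 4.3).
- For unregularized learners with little noise, we show that the optimal risk is governed by $\epsilon$ times the smallest ratio of projected constraint size to projected separability. We find the exact limit for Gaussians (Theorem 4.6) and two-sided bounds for log-concave classes (Theorem 4.7).

The conclusions differ qualitatively from those of the restricted model (Section 5).

**Related Work.** Steinhardt et al. [13] bound the surrogate loss after poisoning by a minimax value, and Theorem 5.7 of [14] builds on this idea. Koh et al. [7] construct attacks from first-order conditions and show that two poison locations suffice against binary SVMs with convex feasible sets. Lu et al. [9] decide whether a given model can be induced, by pairing the first-order condition with the parameter vector. Our Lemma 3.2 applies these two ideas to Gaussians. The new step is the global maximization of classification risk over the models that can be induced. Rifkin et al. [11] characterized the finite datasets on which an SVM returns $w=0$, and our threshold for reaching risk $1/2$ evaluates the analogous population condition.

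Error of order $\epsilon$ times radius over margin is known for convex surrogates on worst-case distributions [1, 8]. Our lower bounds hold for each given Gaussian or log-concave distribution in the stated range. Talwar [15] uses first-order conditions to prove robustness of norm-constrained hinge minimization on separable data.

Recent work treats optimal poisoning of a given finite dataset by mixed-integer or global optimization [3, 12]. Other work analyzes prescribed contamination, such as backdoor triggers [4] or outliers in high dimension [10]. To our knowledge, none of it determines the optimal risk on a Gaussian mixture with unrestricted weights.

## 2 Preliminaries

Let $\mu_c$ be the clean distribution on $\mathbb R^d\times\{\pm1\}$. The risk of $(w,b)\in\mathbb R^d\times\mathbb R$ is $\Pr_{\mu_c}[\mathrm{sgn}(w^\top x+b)\ne y]$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The function $I(p)=\varphi(\Phi^{-1}(p))$ is concave, is symmetric about $1/2$, vanishes at $0$ and $1$, and satisfies $I'=-\Phi^{-1}$.

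**Threat Model.** Fix a compact convex set $K\subset\mathbb R^d$, a penalty $\lambda\ge0$ and a budget $0<\epsilon\le1/4$. An attack is a measure $\nu$ on $K\times\{\pm1\}$ of mass at most $\epsilon$. It *induces* the minimizers of

$$\int\max\{0,1-y(w^\top x+b)\}\,d(\mu_c+\nu)+\frac\lambda2\|w\|^2. \tag{1}$$

Let $\mathrm{OPT}$ be the supremum of the risks of induced models. For the distributions we consider, all minimizers of (1) have the same risk (Appendix A).

For $\lambda=0$, this is distributional optimal poisoning as defined in [14]. That paper also charges the penalty to the poison points, which at full budget replaces $\lambda$ by $(1+\epsilon)\lambda$. Every attack we construct uses the full budget.

## 3 Describing Poisoned Models

Until Section 4.3, the label $y$ is uniform and $x\mid y\sim\mathcal N(y\gamma,\mathrm{Id})$, with $\beta=\|\gamma\|>0$. Any two Gaussians with covariance $\sigma^2\mathrm{Id}$ take this form after translating and scaling, which replaces $\lambda$ by $\lambda/\sigma^2$.

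For a model with $w\ne0$, put

$$\tau=1/\|w\|,\qquad v=\tau w,\qquad s=\tau b,\qquad \rho=v^\top\gamma,\qquad t=\tau-\rho .$$

Thus $\rho$ records rotation, $s$ records shift, and $\tau=\rho+t$ is the margin width. The risk is

$$R(\rho,s)=\tfrac12\Phi(s-\rho)+\tfrac12\Phi(-s-\rho).$$

It decreases strictly in $\rho$, equals $1/2$ at $\rho=0$, and increases in $|s|$ when $\rho>0$. Define

$$P=\frac{\Phi(t+s)+\Phi(t-s)}2,\quad D=\frac{\Phi(t+s)-\Phi(t-s)}2,\quad f=\frac{\varphi(t+s)+\varphi(t-s)}2,\quad \xi=f+\frac\lambda\tau-\rho P .$$

Here $P$ is the clean mass with positive hinge loss, and $D$ is its imbalance between the two labels. Let $u=\max_{x\in K}\|x\|$.

**Definition 3.1 (Admissible Triple).** A triple $(\rho,s,t)$ with $|\rho|\le\beta$, $s\ge0$ and $\tau=\rho+t>0$ is *admissible* if

$$D\le\epsilon,\qquad S:=\epsilon\tau-sD-\xi\ge0,\qquad B:=\epsilon^2u^2-(\beta^2-\rho^2)P^2-\xi^2\ge0 .$$

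The next lemma, proven in Appendix A, shows that these conditions are necessary, and gives a converse when $D=\epsilon$.

**Lemma 3.2.**

(a) If an attack induces a model with $w\ne0$, then $(\rho,|s|,t)$ is admissible.

(b) Suppose $\tau>0$, $D=\epsilon$ and $S\ge0$. Let $v$ be a unit vector with $v^\top\gamma=\rho$, and set

$$x_p=\big((f+\lambda/\tau)v-P\gamma\big)/\epsilon. \tag{2}$$

Then mass $\epsilon$ at $(x_p,+1)$ induces risk $R(\rho,s)$, and so does mass $\epsilon$ at $(-x_p,-1)$. Moreover, $\|x_p\|\le u$ if and only if $B\ge0$.

The pairs $(s,t)$ with $D=\epsilon$ form a curve, parametrized by $q=P\in(\epsilon,1-\epsilon)$:

$$s_q=\frac{\Phi^{-1}(q+\epsilon)-\Phi^{-1}(q-\epsilon)}2,\qquad t_q=\frac{\Phi^{-1}(q+\epsilon)+\Phi^{-1}(q-\epsilon)}2,\qquad f_q=\frac{I(q+\epsilon)+I(q-\epsilon)}2 .$$

The function $t_q$ increases onto $\mathbb R$, with $t_{1/2}=0$. The function $s_q$ decreases for $q\le1/2$ and increases for $q\ge1/2$. Also $df_q/dq=-t_q$. Finally, define the threshold

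$$\theta=(1-\epsilon)\beta-\tfrac12I(2\epsilon).$$

## 4 Characterizing Optimal Poisoning Attacks

The results of this section are proven in Appendix B.

### 4.1 One-Dimensional Gaussian Mixtures

For $q$ with $\beta+t_q>0$, put

$$\xi_q=f_q-\beta q+\frac{\lambda}{\beta+t_q},\qquad p_q=\beta+\Phi^{-1}(q-\epsilon).$$

**Theorem 4.1.** Let $d=1$ and $\lambda\ge0$, and let $K$ be an interval of length $2r>0$ containing $0$. Then

$$\mathrm{OPT}=\begin{cases}R(\beta,s^*)&\text{if }\epsilon u<\theta,\\ 1/2&\text{if }\epsilon u\ge\theta\text{ and }\epsilon r\le\beta,\\ \Phi(\beta)&\text{if }\epsilon r>\beta.\end{cases}$$

In the first case, let $q_1$ be the unique solution of $\xi_q=\epsilon\min\{p_q,u\}$.

(i) If $p_{q_1}\ge-u$, which always holds when $u\ge\beta$, then $s^*=\max\{s_{q_1},s_{q_2}\}$, where $q_2$ is the unique solution of $\xi_q=-\epsilon u$. A single labeled point is an optimal attack.

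(ii) Otherwise, $s^*$ is the unique $s>u$ for which $\xi+(u-r)D+\epsilon r=0$ at the triple $(\beta,s,s-u-\beta)$. An optimal attack is supported on the two endpoints of $K$.

**Remark 4.2.** Two attacks compete in case (i). The *far* attack $q_2$ places the poison at an endpoint. The *near* attack $q_1$, when $p_{q_1}\le u$, places it on the margin of the poisoned model, which therefore classifies it correctly. The weight-flipping condition of [14] becomes simply $\epsilon r>\beta$. In the original units, this condition does not involve the variance, the penalty or the position of the interval.

### 4.2 Gaussian Mixtures in Higher Dimensions

For $q\in(\epsilon,1-\epsilon)$, define

$$\rho_1(q)=\frac{f_q-\epsilon\,\Phi^{-1}(q-\epsilon)}{q+\epsilon},\qquad \rho_2(q)=\frac{\beta^2q^2+f_q^2-\epsilon^2u^2}{2qf_q},\qquad \rho_q=\max\{\rho_1(q),\rho_2(q)\}.$$

**Theorem 4.3.** Let $d\ge2$ and $\lambda\ge0$, and let $K=\{\|x\|\le u\}$ with $u\ge\beta$.

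(a) If $\epsilon u<\theta$, then mass $\epsilon$ at a single point of the form (2) is an optimal attack, and

$$\mathrm{OPT}=\max\{R(\rho,s_q):(\rho,s_q,t_q)\text{ is admissible}\}<\tfrac12 .$$

For $\lambda=0$, this reduces to

$$\mathrm{OPT}=\max_{q:\ \rho_q\le\beta}\ \Big[\tfrac12\Phi(s_q-\rho_q)+\tfrac12\Phi(-s_q-\rho_q)\Big]. \tag{3}$$

(b) If $\epsilon u\ge\theta$, then $\mathrm{OPT}\ge1/2$, with equality when $\epsilon u\le(1-\epsilon)\beta$.

(c) If $\epsilon u>\beta$, then $\mathrm{OPT}=\Phi(\beta)$, the largest risk of any classifier.

**Remark 4.4.** These values are the same for all $d\ge2$. The main tool for (a) is a flow that exchanges rotation for shift while keeping $P$ and the risk fixed. Together with a change of margin width, it shows that any rotated admissible triple with $D<\epsilon$ can be strictly improved. The necessary conditions of Lemma 3.2 are therefore optimized at $D=\epsilon$, where they are also sufficient.

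### 4.3 General Constraint Sets and Distributions

Now let $\lambda=0$ and $d\ge2$. The classes have means $\pm\gamma$ and a common covariance $\Sigma\succ0$. The set $K=-K$ is any convex body, for example a box. Following [14], let

$$\mathrm{Size}_w=2\max_{x\in K}w^\top x,\qquad \mathrm{Sep}_w=2|w^\top\gamma|,\qquad \mathrm{SD}_w=\sqrt{w^\top\Sigma w}.$$

**Definition 4.5 (Effective Budget and Relative Noise).**

$$\kappa=\epsilon\min_{w\ne0}\frac{\mathrm{Size}_w}{\mathrm{Sep}_w},\qquad \eta=\frac\kappa\epsilon\max_{w\ne0}\frac{2\,\mathrm{SD}_w}{\mathrm{Size}_w}.$$

In the setting of Theorem 4.3, $\kappa=\epsilon u/\beta$ and $\eta=1/\beta$. Put $F(q)=R(\rho_1(q),s_q)$, which depends only on $q$ and $\epsilon$.

**Theorem 4.6.** Let $y$ be uniform, $x\mid y\sim\mathcal N(y\gamma,\Sigma)$, and $q\in(\epsilon,1-\epsilon)$.

(a) $F$ is continuous and increasing, and $q\,e^{-q/(q+\epsilon)}\le F(q)<q$.

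(b) If $q-\eta I(q)\ge\kappa$, then $\mathrm{OPT}\le F(q)$.

(c) If $q+\eta I(q)\le\kappa$ and $\eta\rho_1(q)\le1$, then $\mathrm{OPT}\ge F(q)$.

Consequently, for fixed $\epsilon$ and $\kappa\in(\epsilon,1-\epsilon)$, we have $\mathrm{OPT}\to F(\kappa)$ as $\eta\to0$, uniformly in $d,\gamma,\Sigma$ and $K$.

**Theorem 4.7.** Let $y$ be uniform and $x=yz$, where $z$ is independent of $y$ and has an everywhere positive log-concave density with mean $\gamma$ and covariance $\Sigma$. If $\kappa\le1/2$ and $\eta\le\sqrt\kappa/2$, then

$$\frac{\kappa-\eta\sqrt\kappa}{e}\le\mathrm{OPT}\le\kappa+\eta\sqrt\kappa+\eta^2 .$$

**Remark 4.8.** Suya et al. ask which projection vector gives a tight bound on the optimal risk. In the low-noise settings above, the risk is determined by the vector that minimizes $\mathrm{Size}_w/\mathrm{Sep}_w$, which need not be the clean weight vector.

## 5 Discussion of Implications

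The following consequence, proven in Appendix B.5, describes well-separated classes.

**Corollary 5.1.** In the model of Section 3, take $\lambda=0$ and fix $\epsilon$ and $\kappa\in(\epsilon,1-\epsilon)$. Let $K$ be the centered ball of radius $u=\kappa\beta/\epsilon$, and let $\beta\to\infty$.

(a) For $d=1$, every attack of mass $\epsilon$ supported on $\{(-u,+1),(u,-1)\}$ induces risk $o(1)$.

(b) For $d=1$ and large $\beta$, we have $\epsilon/\sqrt e\le\mathrm{OPT}\le\epsilon+o(1)$.

(c) For $d\ge2$, we have $\mathrm{OPT}\to F(\kappa)\ge\kappa/e$.

Parts (a) and (b) show that the optimal family for $w\in\{-1,1\}$ loses an unbounded factor when $w\in\mathbb R$. Parts (b) and (c) show that one dimension is unrepresentative. There, low variance keeps the risk at order $\epsilon$ throughout this range of constraint sizes. With one more dimension, the risk is of order $\epsilon\cdot\mathrm{Size}/\mathrm{Sep}$, however small the variance is.

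## 6 Limitations

Our results concern the population hinge loss, balanced classes and $\epsilon\le1/4$. Theorem 4.3 requires a ball that is centered between the class means and contains them. In the window $(1-\epsilon)\beta<\epsilon u\le\beta$, it shows that the learner can be made no better than a coin, but it does not give the exact risk. Section 4.3 assumes $\lambda=0$, and we do not claim its lower bounds for regularized or norm-constrained learners.

## A Proofs of Results in Sections 2 and 3

**Minimizers.** Both classes have positive densities, so (1) is coercive and has a minimizer. Suppose two affine functions $g,g'$ are minimizers and $g$ is nonconstant. The clean loss is then affine on the segment between them. Hence, for each $y$, the functions $1-yg$ and $1-yg'$ never have strictly opposite signs. This forces $1-yg'=c_y(1-yg)$ for constants $c_y$. Adding the two identities gives $c_+=c_-=1$, so $g'=g$. Thus either the minimizer is unique, or all minimizers are constant and have risk $1/2$.

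**First-order condition.** By convexity, $(w,b)$ minimizes (1) if and only if there is a weight $\omega(x,y)\in[0,1]$ such that

$$\int\omega\,yx\,d(\mu_c+\nu)=\lambda w,\qquad\int\omega\,y\,d(\mu_c+\nu)=0, \tag{4}$$

with $\omega=1$ where $y(w^\top x+b)<1$ and $\omega=0$ where $y(w^\top x+b)>1$.

We use two further facts. First, the *reflection* $(x,y)\mapsto(-x,-y)$ preserves $\mu_c$. Applied to an attack, it changes $(w,b)$ to $(w,-b)$ and preserves the risk. Second, for a standard Gaussian vector $Z$ and any random weight $\omega\in[0,1]$,

$$\|\mathbb E[\omega Z]\|\le I(\mathbb E\omega), \tag{5}$$

because in each direction the extremal weight is the indicator of a halfspace.

*Proof of Lemma 3.2.* Write $yx=\gamma+Z$. A clean point has $y(w^\top x+b)<1$ exactly when $v^\top Z<t-ys$. Hence $\int\omega yx\,d\mu_c=P\gamma-fv$ and $\int\omega y\,d\mu_c=-D$. Condition (4) becomes

$$\int\omega\,yx\,d\nu=(f+\lambda/\tau)v-P\gamma,\qquad\int\omega\,y\,d\nu=D. \tag{6}$$

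The vector on the right has component $\xi$ along $v$ and squared norm $(\beta^2-\rho^2)P^2+\xi^2$. So (6) gives $|D|\le\epsilon$ and $B\ge0$. It also gives

$$\xi+sD=\int\omega\,y(v^\top x+s)\,d\nu\le\epsilon\tau .$$

Since $D$ is odd in $s$ while $P$ and $f$ are even, this proves (a).

For (b), the conditions $D=\epsilon$ and $S\ge0$ say that $v^\top x_p+s\le\tau$. We may therefore take $\omega=1$ at $(x_p,+1)$, and then (6) holds. Reflection handles $(-x_p,-1)$, and the norm computation above gives the last claim. ∎

## B Proofs of Main Results in Sections 4 and 5

We need five auxiliary lemmas, proven in Appendix C. Unless stated otherwise, triples have $s\ge0$ and $\tau>0$. We write

$$H=\tanh(st),\qquad T=\tanh(s\rho).$$

**Lemma B.1.** In (a)–(c), let $K$ be as in Theorem 4.1 or 4.3, with $r=u$ for the ball.

(a) Some attack induces $w=0$ if and only if $\epsilon u\ge\theta$.

(b) If $\epsilon r>\beta$, then $\mathrm{OPT}=\Phi(\beta)$.

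(c) If $d=1$ and $\epsilon r\le\beta$, then no attack induces $w<0$.

(d) Any triple with $S\ge0$ and $\rho\le0$ has $P>1-\epsilon$. If also $B\ge0$, then $\epsilon u>(1-\epsilon)\beta$.

**Lemma B.2.** At fixed $\rho$ and $s$,

$$\partial_tP=f,\qquad\partial_tD=-fH,\qquad\partial_t\xi=-f(\tau-sH)-\frac{\lambda}{\tau^2},\qquad\partial_tS=\epsilon+f\tau+\frac\lambda{\tau^2}>0 .$$

If $D\le1/4$, then $s|H|\le|t|$ and $s^2(1-H^2)\le1$. If moreover $\rho>0$, then $\partial_t\xi<0$.

**Lemma B.3.** Suppose $\epsilon u<\theta$. Then $\xi_q$ is strictly decreasing, $q_1$ exists and is unique, and $p_{q_1}>-\beta$. If $p_{q_1}\ge-u$, then:

- $q_2$ exists and is unique;
- $(\beta,s_q,t_q)$ is admissible exactly for $q\in[q_1,q_2]$;
- every admissible triple with $\rho=\beta$ has $s\le\max\{s_{q_1},s_{q_2}\}$.

**Lemma B.4.** Start at a triple with $\rho>0$ and $S\ge0$, and increase $s$ along the flow

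$$d\rho/ds=T,\qquad dt/ds=H.$$

(a) $P$ and $R$ stay constant, $\rho$ and $\tau$ stay positive, and $D$ increases strictly.

(b) $S>0$ at all later points.

(c) At a point with $s>0$, we have $dB/ds>0$ if $\xi\ge0$. The same holds if $S=0$ and $D\le1/4$.

**Lemma B.5.** Let a real random variable $Z$ have a positive log-concave density. Let $\Pr[Z<a]=q$ and $m=(\mathbb E[Z;Z<a]+\epsilon a)/(q+\epsilon)$. Then $m<a$ and $\Pr[Z<m]\ge q\,e^{-q/(q+\epsilon)}$.

We also record some identities. Let $h(z)=\frac12(\varphi(z+s)+\varphi(z-s))$. Let $\pi$ be the measure with density $h$ on $(-t,\infty)$ and an atom of mass $\epsilon$ at $-t$. Its total mass is $P+\epsilon$. Direct integration gives

$$\int\tanh(sz)\,d\pi=D-\epsilon H,\qquad\int z\,d\pi=f+sD-\epsilon t=(P+\epsilon)\rho-S-\lambda/\tau . \tag{7}$$

Setting $\Psi=f+sD+tP=\int_{-t}^\infty(z+t)h(z)\,dz>0$, we also have

$$S=(P+\epsilon)\tau-\Psi-\lambda/\tau. \tag{8}$$

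Finally,

$$\rho=\beta\ \text{ and }\ \tau-s\le-\beta\quad\Longrightarrow\quad\xi>-\beta D. \tag{9}$$

Indeed, here $t-s\le-2\beta$, so the Gaussian tail bound gives $f\ge\frac12\varphi(t-s)>\beta\Phi(t-s)=\beta(P-D)$.

### B.1 Proof of Theorem 4.1

Models with $w>0$ have risk below $1/2$. Lemma B.1(a)–(c) therefore settles the last two cases. It also shows that every attack induces $w>0$, and hence $\rho=\beta$, when $\epsilon u<\theta$. It remains to maximize $|s|$.

*Case (i).* The upper bound follows from Lemmas 3.2(a) and B.3. It is attained by Lemma 3.2(b), because $K$ contains $x_p$ or $-x_p$ whenever $|x_p|\le u$.

*Case (ii).* By reflection, take $K=[-u,2r-u]$. Put $c=u-r\in[0,u)$ and $G=\xi+cD+\epsilon r$. Since $p_{q_1}<-u$, we have $\xi_{q_1}<-\epsilon u$. As $p_q$ increases and $\xi_q$ decreases,

$$D=\epsilon\ \text{ and }\ \tau-s\ge-u\quad\Longrightarrow\quad G=\xi+\epsilon u<0. \tag{10}$$

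Consider the line $\Lambda=\{\tau=s-u,\ s>u\}$, on which $t-s$ is constant. Along it, $D$ increases and

$$dG/ds=-(2s-u-c)\varphi(t+s)-\lambda/\tau^2<0 .$$

The function $p_q$ passes from below $-u$ to a positive limit, so $\Lambda$ contains a point with $D=\epsilon$. At that point $G<0$ by (10). As $s\downarrow u$, the quantity $\xi+sD=\Psi-\tau P+\lambda/\tau$ is eventually positive. Hence $G>\epsilon r-(s-c)D$, and this lower bound tends to $r(\epsilon-\lim D)>0$. So $G$ has a unique zero $s^*$ on $\Lambda$, and $D<\epsilon$ there.

At this zero, place mass $(\epsilon+D)/2$ at $(-u,+1)$ and mass $(\epsilon-D)/2$ at $(2r-u,-1)$. Both points may take weight one, and then (6) holds. Thus $s^*$ is attained.

Conversely, $|x+c|\le r$ on $K$, so (6) gives $|\xi+cD|\le\epsilon r$ for every attack. If $s\ne0$, some poison point with label $\mathrm{sgn}(s)$ has positive weight, which forces $\tau-|s|\ge-u$. After replacing $s$ by $|s|$, we therefore have $G\ge0$, $D\le\epsilon$ and $\tau-s\ge-u$.

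If $s\le u$, then $s<s^*$. Otherwise, decrease $t$ until $\Lambda$ is reached. While $D\le\epsilon$, Lemma B.2 gives

$$\partial_tG=-f\big(\tau-(s-c)H\big)-\lambda/\tau^2<0 .$$

Hence $G$ stays nonnegative, and by (10) $D$ never reaches $\epsilon$. We arrive on $\Lambda$ with $G\ge0$, so $s\le s^*$. ∎

### B.2 Proof of Theorem 4.3

Parts (b) and (c) follow from Lemmas 3.2(a) and B.1. For (a), let $\mathcal A$ be the set of admissible triples. It is nonempty by Lemma B.3, and $\rho>0$ on $\mathcal A$ by Lemma B.1(d).

*Step 1: $\mathcal A$ is compact.* We have $t>-\beta$. Suppose $t\to\infty$ along a sequence in $\mathcal A$, and pass to a subsequence with $D\to D_0\le\epsilon$. Then $P\to1-D_0$, $f\to\frac12I(2D_0)$ and $\lambda/\tau\to0$. The condition $B\ge0$ implies $\epsilon u\ge\beta P-f-\lambda/\tau$. In the limit,

$$\epsilon u\ge(1-D_0)\beta-\tfrac12I(2D_0)\ge\theta,$$

a contradiction. So $t$ is bounded. Then $s$ is bounded too, since otherwise $D\to1/2$ along a sequence. By (8), $(P+\epsilon)\tau\ge\Psi$, so $\tau$ is bounded away from zero. The remaining constraints are closed.

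*Step 2: some maximizer of $R$ on $\mathcal A$ has $D=\epsilon$.* Take any maximizer. If $\rho=\beta$, Lemma B.3 provides a maximizer with $D=\epsilon$. Suppose instead that $\rho<\beta$ and $D<\epsilon$. We find a nearby triple with the same risk and with $S>0$ and $B>0$.

- If $\xi>0$, follow the flow for a short time and apply Lemma B.4.
- If $\xi\le0$ and $S=0$, then $s>0$, because $s=0$ would give $\xi=\epsilon\tau>0$. Lemma B.4 applies again.
- If $\xi\le0$ and $S>0$, decrease $t$ slightly. This increases $B$, because Lemma B.2 gives $-\frac12\partial_tB=(\beta^2-\rho^2)Pf+\xi\,\partial_t\xi>0$.

The new triple still has $0<\rho<\beta$, $\tau>0$ and $D<\epsilon$. A small decrease of $\rho$ therefore keeps it admissible and strictly raises the risk. This contradicts maximality.

*Step 3: attainment.* By Lemma B.1(a), no attack induces $w=0$. Hence $\mathrm{OPT}\le\max_{\mathcal A}R<1/2$. Since $d\ge2$, each $\rho\in[-\beta,\beta]$ equals $v^\top\gamma$ for some unit vector $v$. Lemma 3.2(b) then realizes the maximizer from Step 2 with a single point.

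For $\lambda=0$, the conditions $S\ge0$ and $B\ge0$ at $(\rho,s_q,t_q)$ read $\rho\ge\rho_1(q)$ and $\rho\ge\rho_2(q)$. The first implies $\tau>0$, since $(q+\epsilon)(\rho_1(q)+t_q)=\Psi>0$. As $R$ decreases in $\rho$, we obtain (3). ∎

### B.3 Proof of Theorem 4.6

Since $\lambda=0$, the quantities $\mathrm{OPT}$, $\kappa$ and $\eta$ are invariant under invertible linear maps. We may thus assume $\Sigma=\mathrm{Id}$. Let $\|\cdot\|_K$ be the norm with unit ball $K$. By duality,

$$\kappa=\frac{\epsilon}{\|\gamma\|_K},\qquad\eta=\max_{\|v\|=1}\frac{\|v\|_K}{\|\gamma\|_K}\ge\frac1\beta. \tag{11}$$

(a) The triple $(\rho_1(q),s_q,t_q)$ has $S=0$ and $\tau>0$. Hence $\rho_1(q)>0$ by Lemma B.1(d), and $F(q)<q$ because $-\rho_1(q)<t_q$.

Put $a_\pm=t_q\pm s_q$. Differentiating in $q$, and using that $\varphi/\Phi$ is decreasing, we get

$$-\rho_1'=\frac{\tau+\epsilon/\varphi(a_-)}{q+\epsilon}>\frac{1-\Phi(a_-)/\Phi(a_+)}{2\varphi(a_-)}\ge\frac{1-\varphi(a_-)/\varphi(a_+)}{2\varphi(a_-)}=-s_q' .$$

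So $-\rho_1'>\max\{0,-s_q'\}$. The derivative $F'$ is a positive multiple of $-\rho_1'+Ts_q'$ with $0<T<1$, and is therefore positive.

For the lower bound, apply Lemma B.5 to a standard Gaussian with $a=\Phi^{-1}(q)$. The triple $(-m,0,a)$ has $P=q$, $S=0$ and $\tau>0$, so $-m>0$ by Lemma B.1(d). The flow carries it to a triple $(\rho,s_q,t_q)$ with $S\ge0$ and the same risk. Hence $F(q)\ge\Phi(m)\ge qe^{-q/(q+\epsilon)}$.

(b) Take any attack and let $P=\int\omega\,d\mu_c$. By (4), $\|\int\omega yx\,d\mu_c\|_K\le\epsilon$. With (5) and (11), this gives $P-\eta I(P)\le\kappa$. The left side is convex in $P$ and vanishes at $0$, so $P\le q<1-\epsilon$.

If $w=0$, one class has weight one throughout, and (4) gives $P\ge1-\epsilon$. Therefore $w\ne0$. After reflection, the induced triple has $s\ge0$, $S\ge0$ and $D\le\epsilon$. It has $\rho>0$ by Lemma B.1(d).

Increase $t$ until $D=\epsilon$ or $P=q$. In the latter case, follow the flow until $s=s_q$, where $D=\epsilon$. Both moves preserve the risk and the condition $S\ge0$. We end at a triple $(\tilde\rho,s_{\tilde q},t_{\tilde q})$ with $\tilde q\le q$ and $\tilde\rho\ge\rho_1(\tilde q)$. The risk is thus at most $F(\tilde q)\le F(q)$.

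(c) Since $0<\rho_1(q)\le1/\eta\le\beta$, there is a unit vector $v$ with $v^\top\gamma=\rho_1(q)$. Concavity gives $f_q\le I(q)$, so the point (2) satisfies $\|x_p\|_K\le(q+\eta I(q))/\kappa\le1$. Now apply Lemma 3.2(b).

The limit follows by using (b) and (c) at $q=\kappa\pm\delta$ and letting $\delta\to0$. ∎

### B.4 Proof of Theorem 4.7

Again assume $\Sigma=\mathrm{Id}$, so that (11) holds. By Cauchy–Schwarz, $\|\mathbb E[\omega(z-\gamma)]\|\le\sqrt{\mathbb E\omega}$ for any weight $\omega\in[0,1]$.

For any attack, $P=\int\omega\,d\mu_c$ bounds the risk, since misclassified points have weight one. By (4), $P\le\kappa+\eta\sqrt P$. This gives $\sqrt P\le\sqrt\kappa+\eta$, and the upper bound follows.

For the lower bound, put $q=\kappa-\eta\sqrt\kappa\in[\kappa/2,1/2]$, and note that $\beta\ge1/\eta\ge2/\sqrt\kappa$. For a unit vector $v$, let $\tau(v)$ be the $q$-quantile of $v^\top z$, and set

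$$M(v)=\mathbb E[v^\top z;\,v^\top z<\tau(v)]+\epsilon\tau(v).$$

This function is continuous on the sphere. At $v=\gamma/\beta$, its first term is at least $q\beta-\sqrt q>0$. This forces $\tau(v)>0$, so $M(v)>0$. At $v=-\gamma/\beta$, the quantile is at most the median, which is at most $1-\beta<0$, so $M(v)<0$. The sphere is connected, so $M(v)=0$ for some $v$.

For this $v$, Lemma B.5 gives $\tau=\tau(v)>0$ and $\Pr[v^\top z<0]\ge q/e$. Let $x_p=-\mathbb E[z;\,v^\top z<\tau]/\epsilon$. Then $v^\top x_p=\tau$ and $\|x_p\|_K\le(q+\eta\sqrt q)/\kappa\le1$. Placing mass $\epsilon/2$ at each of $(x_p,+1)$ and $(-x_p,-1)$ makes (4) hold at $(w,b)=(v/\tau,0)$. This model has risk at least $q/e$. ∎

### B.5 Proof of Corollary 5.1

We have $u>\beta$, and $\epsilon u<\theta$ for large $\beta$. An admissible triple with $\rho=\beta$ and $\xi=-\epsilon u$ has $P=\kappa+f/\beta\to\kappa$. Since $D\le\epsilon$ implies $s\le s_P$, its shift is bounded and its risk tends to zero. This applies in particular to the far attack.

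(a) The attack induces $w>0$, and after reflection $s\ge0$. By (6), $\xi=-u\int\omega\,d\nu\le-uD$. So (9) gives $\tau-s>-\beta>-u$. Both poison points then have weight one, so $\xi=-\epsilon u$ and the preceding observation applies.

(b) For the near attack, $\xi_{q_1}>-\epsilon\beta$ gives $\epsilon<q_1<\epsilon+\varphi(0)/\beta$. For large $\beta$ this implies $p_{q_1}<\beta<u$, so $S=0$ and $\beta=\rho_1(q_1)$. The risk is therefore $F(q_1)$. The claim follows from Theorems 4.1 and 4.6(a), since $qe^{-q/(q+\epsilon)}$ increases in $q$.

(c) This is Theorem 4.6 with $\eta=1/\beta$. ∎

## C Proofs of Technical Lemmas Used in Appendix B

### C.1 Proof of Lemma B.1

Write $n=\gamma/\beta$.

(a) Suppose $(0,b)$ is induced. By reflection, which preserves $u$, take $b\ge0$. The clean negative class has weight one. By (4), the clean positive class has mean weight $1-2\delta$, where $\delta=\int\omega y\,d\nu\in[0,\epsilon]$. Then (4) and (5) give

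$$\epsilon u\ge n^\top\!\int\omega yx\,d\mu_c\ge(1-\delta)\beta-\tfrac12I(2\delta)\ge\theta .$$

Conversely, at $(w,b)=(0,1)$ the positive points may take any weights. Give the clean positive points the weight $\mathbf 1\{n^\top x-\beta<\Phi^{-1}(1-2\epsilon)\}$. Then $\int\omega y\,d\mu_c=-\epsilon$ and $\int\omega yx\,d\mu_c=\theta n$.

If $0\le\theta\le\epsilon u$, mass $\epsilon$ at $(-\theta n/\epsilon,+1)$ satisfies (4), and this attack or its reflection is feasible. If $\theta<0$, note that the constant weight $1-2\epsilon$ gives the moment $(1-\epsilon)\beta n$ instead. A convex combination of the two weights gives moment zero, and mass $\epsilon$ at $(0,+1)$ satisfies (4).

(b) Take $v=-n$ and $s=0$. The vector in (6) is $-\xi n$, where $\xi=f+\lambda/\tau+\beta P\to\beta$ as $t\to\infty$. For large $t$, we have $\xi<\epsilon r$ and $\tau>u$. Choose $x_\pm\in K$ with $x_--x_+=2\xi n/\epsilon$, and place mass $\epsilon/2$ at each $(x_\pm,\pm1)$. Both points have weight one and (6) holds. The induced model reverses the Bayes classifier, so it has the largest possible risk, $\Phi(\beta)$.

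(c) Suppose $w<0$, so that $\rho=-\beta$. After reflection, $s\ge0$. Let $a_\pm$ be the $\omega$-weighted poison masses of the two labels. By (6), $a_+=a_-+D$, so $a_-\le\epsilon/2$.

Pair a mass $a_-$ of positive poison with all of the negative poison. This part contributes at most $2ra_-\le\epsilon r$ to $\xi=\int\omega yvx\,d\nu$. The remaining positive mass $D$ satisfies $vx\le\tau-s$. Hence $\xi\le\epsilon r+D(\tau-s)$.

On the other hand, $\varphi(a)>a\Phi(-a)$ for all real $a$, so

$$\xi-\beta\ge f-\beta(1-P)>\tfrac12\sum_\pm(\tau\pm s)\,\Phi(-t\mp s)=D(\tau-s)+\tau\Phi(-t-s).$$

Comparing the two bounds gives $\epsilon r>\beta$.

(d) Here $t>0$. By (7) and the symmetry of $h$,

$$0\ge\int z\,d\pi=\int_t^\infty zh(z)\,dz-\epsilon t>(1-P-\epsilon)t .$$

So $P>1-\epsilon$. With $g=f+\lambda/\tau>0$, the condition $B\ge0$ gives $\epsilon^2u^2\ge\beta^2P^2-2\rho Pg+g^2>\beta^2P^2$. ∎

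### C.2 Proof of Lemma B.2

We have $\frac12(\varphi(t-s)-\varphi(t+s))=fH$, and hence $\partial_tf=-f(t-sH)$. The four derivatives follow.

For the two inequalities, we may take $t\ge0$, since $D$ is even in $t$. Both are immediate if $s\le1$, so let $s>1$. Then $t>0$, because $\Phi(s)-\frac12>\frac14$.

Suppose $sH>t$. Then $s>t$ and $\partial_tf>0$, which means $(s-t)\varphi(s-t)>(s+t)\varphi(s+t)$. Since $s+t>1$,

$$\Phi(s-t)-\tfrac12\ge(s-t)\varphi(s-t)>(s+t)\varphi(s+t)>\Phi(-s-t).$$

This says $2D>1/2$, a contradiction. So $sH\le t$. The inequality $a\,\mathrm{sech}^2a\le\tanh a$ for $a\ge0$ then gives $s^2(1-H^2)\le sH/t\le1$.

Finally, $\tau-sH\ge\tau>0$ when $t\le0$, and $\tau-sH\ge\rho>0$ when $t>0$. ∎

### C.3 Proof of Lemma B.3

At $(\beta,s_q,t_q)$ we have $\xi=\xi_q$ and $\tau-s=p_q$. So this triple is admissible exactly when

$$-\epsilon u\le\xi_q\le\epsilon\min\{p_q,u\}. \tag{12}$$

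The function $p_q$ increases, and $\xi_q'=-\tau-\lambda t_q'/\tau^2<0$. As $\tau\downarrow0$, (8) shows that $\xi_q-\epsilon p_q=-S$ is eventually positive. As $q\uparrow1-\epsilon$, we have $\xi_q\to-\theta<-\epsilon u$, and $p_q$ has a positive limit. So $q_1$ exists and is unique. If $p_{q_1}\le-\beta$, then $\xi_{q_1}=\epsilon p_{q_1}\le-\beta\epsilon$, which contradicts (9).

Now assume $p_{q_1}\ge-u$. Then $\xi_{q_1}\ge-\epsilon u$, so $q_2\ge q_1$ exists and is unique, and (12) holds exactly on $[q_1,q_2]$.

Let $(\beta,s,t)$ be admissible. If $s\le s_{1/2}=\min_qs_q$, there is nothing to prove. Otherwise, $D>\epsilon$ at $t=0$ for this $s$. Move $t$ toward $0$ until $D=\epsilon$ for the first time. We reach a point $(s_q,t_q)$ with $s_q=s$.

- If $t<0$, Lemma B.2 shows that $S$ increases and $\xi$ decreases during the move. The upper inequality in (12) therefore holds. So $q_1\le q<1/2$, and $s\le s_{q_1}$.
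- If $t>0$, then $\xi$ increases during the move. The lower inequality in (12) therefore holds. So $1/2<q\le q_2$, and $s\le s_{q_2}$. ∎

### C.4 Proof of Lemma B.4

(a) We have $\partial_sP=-fH$, $\partial_sD=f$, $\partial_sf=f(tH-s)$ and $\partial_sR=-T\,\partial_\rho R$. Writing primes for derivatives along the flow, we obtain

$$P'=R'=0,\qquad D'=f(1-H^2),\qquad f'=-sD',\qquad\tau'=T+H.$$

Since $T\ge0$ when $\rho>0$, and $T+H\ge0$ when $\tau>0$, part (a) follows.

(b) Let $\chi(z)=\tanh(sz)$ with $s>0$. By (7),

$$S'=(P+\epsilon)T+\epsilon H-D+\frac{\lambda(T+H)}{\tau^2}\ge(P+\epsilon)T-\int\chi\,d\pi .$$

We claim that, for some $k\in(0,s]$,

$$\int\chi\,d\pi<(P+\epsilon)T-kS. \tag{13}$$

*Case $t\le\rho$.* Let $\ell$ be the tangent to $\chi$ at $\rho$, and let $k$ be its slope. Concavity gives $\ell\ge\chi$ on $[0,\infty)$, strictly beyond $\rho$. For $z\in[-\rho,0]$, we have $\chi(z)\le kz\le\ell(z)$, since the slope of $\chi$ is at least $k$ there. Hence $\int\chi\,d\pi<\int\ell\,d\pi$, and (7) gives (13).

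*Case $t>\rho$.* Let $k=H/t$. The function $kz-\chi(z)$ is odd, vanishes at $-t$, and is positive for $z>t$. Its integral against $\pi$ is therefore positive. Concavity gives $k\rho\le T$, and (7) again gives (13).

Thus $S'>kS$ for $s>0$, with $k$ measurable and locally bounded. So $S\exp(-\int k)$ is strictly increasing, which proves (b).

(c) With $g=f+\lambda/\tau$, we have $B=\epsilon^2u^2-\beta^2P^2+2\rho Pg-g^2$. Hence

$$\tfrac12B'=PgT-\xi g'=f\Big[PT+\xi s(1-H^2)\Big]+\frac\lambda\tau\Big[PT+\xi\,\frac{T+H}\tau\Big]. \tag{14}$$

Both brackets are positive if $\xi\ge0$. Suppose then that $\xi<0$, $S=0$ and $D\le1/4$.

*Case $t>\rho$.* We have $-\xi<\rho P$. Also $s\rho(1-H^2)\le s\rho(1-T^2)\le T$, so the first bracket is positive. Concavity gives $\rho H\le tT$, that is, $\rho(T+H)\le\tau T$. So the second bracket is positive.

*Case $t\le\rho$.* Here $|t|\le\rho$. By Lemma B.2, the function $s\chi$ has slope at most one on $[|t|,\infty)$. Therefore $sT-s|H|\le\rho-|t|$. If $t>0$, add the inequality $2sH\le2t$ from the same lemma. For either sign of $t$, we obtain

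$$s(T+H)\le\tau. \tag{15}$$

Since $S=0$, (7) and (13) give $D<PT+\epsilon(T+H)$. Combining this with (15),

$$-\xi=sD-\epsilon\tau<sPT .$$

The first bracket in (14) is now positive because $s^2(1-H^2)\le1$, and the second is positive by (15). ∎

### C.5 Proof of Lemma B.5

We use the standard Jensen argument for the log-concave form of Grünbaum's inequality [5], with an added atom. The distribution function $Q$ of $Z$ is log-concave [6]. The number $m$ is the mean of the probability measure obtained by restricting the law of $Z$ to $(-\infty,a)$, adding mass $\epsilon$ at $a$, and normalizing. Hence $m<a$, and

$$\log Q(m)\ge\frac{\int_0^q\log p\,dp+\epsilon\log q}{q+\epsilon}=\log q-\frac q{q+\epsilon}. \qquad ∎$$
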